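# A TRACE PROOF FOR THE DIMENSION OF THE QUOTIENT SPACE OF RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling the hidden nodes of a ReLU network changes its weights but not its function. The main theorem behind Quotient SGD says that the resulting quotient space has dimension #weights − #(hidden nodes), and that its points are described by the values of skeleton paths and the signs of skeleton weights. We derive this theorem from one explicit integer matrix. The matrix projects onto the span of the paths, so the dimension is its trace, which can be read off the diagonal. Its columns also give the rescaling between two equivalent networks and the correctness of the Skeleton Method. The proof uses no induction on the network, no elimination and no activation patterns, and it covers fully connected and convolutional networks together. It also shows exactly which sets of skeleton paths describe the quotient space, since not all of them do.

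## 1 INTRODUCTION

Neural networks are trained through their weights, and many weight vectors can represent one function. With ReLU activations, a hidden node can be scaled up on its incoming side and down on its outgoing side at no change in the output (Neyshabur et al. (2015)). An optimizer that ignores this freedom needs coordinates on the weight space modulo scaling.

Such coordinates are proposed in the Quotient SGD paper (Anonymous), which we call QSGD; see also Meng et al. (2019). Its main result concerns a network with $m$ weights and $H$ hidden nodes or hidden feature maps, and it has two parts. The number of skeleton paths is $m-H$ (QSGD, Theorem 3.4). Their values and the signs of $H$ skeleton weights determine the network up to positive scaling (QSGD, Theorem 3.6), so the quotient space has dimension $m-H$.

We prove both parts from one formula. Choose a route $\alpha(u)$ from an input to each hidden node $u$, and send each edge $e:u\to v$ to
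$$Pe=\alpha(u)+e-\alpha(v).$$

First, $P$ is a projection onto the span of the paths, and its diagonal consists of $H$ zeros and $m-H$ ones. This counts the skeleton paths. Second, read as a vector of exponents, $Pe$ gives the rescaling between two networks with equal path values. Third, each nonzero $Pe$ is a path of the Skeleton Method or a difference of two such paths, which proves that method correct.

The first part is proved as stated, for every directed acyclic architecture. The second part, read literally, is false for some maximal independent sets of paths and for some vectors with zero weights (Section 5). For nonzero weights, we prove it for exactly the sets of paths for which it is true, with any choice of skeleton weights. These sets include those of the Skeleton Method, for which we also allow zero weights off the skeleton.

## 2 BACKGROUNDS

### 2.1 ReLU Neural Networks

An architecture is a finite directed acyclic graph with $m$ edges and no isolated nodes. Parallel edges are allowed. Nodes without incoming edges are *inputs*, nodes without outgoing edges are *outputs*, and the other $H$ nodes are *hidden*. Each edge $e$ carries a weight $w_e$. A bias is an edge from a constant input.

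In a fully connected network (FNN), the nodes are the neurons. In a convolutional network (CNN), the nodes are the feature maps, and each kernel entry is a separate edge. A neuron of a dense layer counts as a $1\times1$ map. Appendix C explains why tracing paths through individual pixels gives the same results.

A *route* is a sequence of consecutive directed edges, which we identify with the sum of its edges in $\mathbb Z^m$. A *path* is a route from an input to an output. Every route extends to a path.

Write $\mathbb R^*=\mathbb R\setminus\{0\}$. Unless stated otherwise, weights lie in $\mathcal W=(\mathbb R^*)^m$. For $z\in\mathbb Z^m$, put
$$w^z=\prod_e w_e^{z_e}.$$
Then $w^{z+z'}=w^zw^{z'}$, and the *value* of a path $p$ is $w^p$.

### 2.2 Related Works

The count $m-H$ has several proofs. Neyshabur et al. (2016, Theorem 4) obtained it as the generic rank of the Jacobian of the path values. Zhu et al. (2019) build a basis layer by layer and prove that it spans by swapping edges. Zheng et al. (2018) express other paths through basis paths by induction on the depth. Marcotte et al. (2026) match an upper bound with a lower bound drawn from graph theory, as described by Verbockhaven (2026). The latter gives a self-contained proof by induction on the hidden nodes, using a topological sort and row and column operations.

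The closest argument to ours is that of Stock & Gribonval (2021, Theorem 1). They use node potentials to show that all path values and all weight signs determine an admissible network up to scaling. Potentials also give the shortest proof of the count that we can assemble from earlier work. One identifies the vectors orthogonal to all paths with differences of potentials, checks that a potential is determined by its differences, and applies rank–nullity.

Our $P$ is a transposed form of this idea, and it brings three savings. (1) The dimension is read off a diagonal, so no kernel is computed and no independence is checked. (2) The matrix is integral, so it applies directly to signed weights, and only $H$ signs are needed. (3) Its columns show that the skeleton paths generate all paths, which replaces the inductive arguments above. The first saving is modest. The other two let one formula carry the whole theorem.

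The ingredients are classical in graph theory. If inputs and outputs are glued together and the routes $\alpha(u)$ form a tree, then $P$ is the projection onto fundamental cycles (see Polettini (2014)). Taking the trace of a projection is the device in the usual proof of the resistance identity of Foster (1949). Armenta & Jodoin (2020) count dimensions by normalizing a forest of network weights. Our parity condition is the analogue for paths of the distinction between directed, undirected and integral cycle bases (Liebchen & Rizzi (2005); Kavitha et al. (2009)). None of these results is assumed below.

## 3 QUOTIENT SPACE OF RELU NETWORKS

We recall the equivalence relation, then construct the projection and state what it gives. The count is proved in the text, and the other proofs are in the Appendix.

### 3.1 Definition of the Quotient Space

A *scaling* assigns a number $c_u\neq0$ to each node, with $c_u=1$ at inputs and outputs. It acts by
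$$(c\cdot w)_e=w_e\,c_v/c_u\qquad\text{for } e:u\to v. \tag{1}$$
The factors cancel along a path, so scalings preserve path values.

**Definition 3.1** *We write $w\sim w'$ if $w'=c\cdot w$ for a scaling with all $c_u>0$. The quotient space is $\mathcal W/\!\sim$.*

### 3.2 Algebraic Structure of the Quotient Space

The *structure matrix* $A$ is the $0/1$ matrix whose columns are the paths. It is the entrywise logarithm of the matrix used in QSGD. Let $\Lambda\subset\mathbb Z^m$ be the group of integer combinations of paths.

**Definition 3.2** *A set $Q$ of skeleton paths is a maximal linearly independent set of columns of $A$.*

For each hidden node $u$, choose any route $\alpha(u)$ from an input to $u$. Put $\alpha(u)=0$ at inputs and outputs. Define an $m\times m$ integer matrix $P$ by
$$Pe=\alpha(u)+e-\alpha(v)\qquad\text{for } e:u\to v. \tag{2}$$

For example, take one hidden node $u$ with incoming edges $e_1,e_2$ and outgoing edges $e_3,e_4$, and let $\alpha(u)=e_1$. Then
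$$A=\begin{bmatrix}1&1&0&0\\0&0&1&1\\1&0&1&0\\0&1&0&1\end{bmatrix},\qquad P=\begin{bmatrix}0&-1&1&1\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},$$
and $\operatorname{rank}A=\operatorname{tr}P=3$. The same happens in every architecture.

**Theorem 3.3** *Every set of skeleton paths has $m-H$ elements. That is, $\operatorname{rank}A=m-H$.*

*Proof.* We make three observations.

1. *$P$ fixes every path.* When (2) is summed along a path, the $\alpha$ terms cancel.
2. *Every $Pe$ lies in $\Lambda$.* If $v$ is an output, $Pe$ is a path. Otherwise, take a route $\beta$ from $v$ to an output. Then $Pe=(\alpha(u)+e+\beta)-(\alpha(v)+\beta)$ is a difference of two paths.
3. *The trace of $P$ is $m-H$.* By acyclicity, $e:u\to v$ is not on $\alpha(u)$, and it can be on $\alpha(v)$ only as the last edge. So $P_{ee}=0$ for one edge entering each hidden node, and $P_{ee}=1$ for all other edges.

By 1 and 2, $P$ is a projection onto the column space of $A$. The rank of a projection equals its trace. ∎

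To describe the quotient space, we need two more notions.

**Definition 3.4** *Let $Q$ be a set of skeleton paths. A set $S$ of edges is a set of skeleton weights if the $x_e$ with $e\in S$ are free unknowns of the linear system*
$$\langle q,x\rangle=y_q\qquad(q\in Q). \tag{3}$$
*This means that, for every $y$, each assignment on $S$ extends to exactly one solution $x\in\mathbb R^m$. The index $N(Q)$ is the index in $\Lambda$ of the subgroup $\mathbb ZQ$ generated by $Q$.*

System (3) relates $x_e=\log|w_e|$ to $y_q=\log|w^q|$. By Theorem 3.3, $|S|=H$. The index is finite because each of the finitely many paths is a rational combination of $Q$. The Skeleton Method gives $N(Q)=1$ (Section 4). As in QSGD, put
$$\rho(w)=\big((w^q)_{q\in Q},\ (\operatorname{sgn}w_e)_{e\in S}\big).$$

**Theorem 3.5** *Let $N(Q)$ be odd, and let $S$ be any set of skeleton weights. For $w,w'\in\mathcal W$, we have $w\sim w'$ iff $\rho(w)=\rho(w')$. Moreover, $\rho$ induces a homeomorphism*
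$$\mathcal W/\!\sim\ \cong\ (\mathbb R^*)^{m-H}\times\{-1,1\}^H.$$
*In these coordinates, the quotient space has Hausdorff dimension $m-H$.*

The rescaling is explicit: $c_u$ is the ratio of the two products of weights along $\alpha(u)$ (Appendix A). A positive scaling multiplies the value of node $u$ by $c_u$, so $\rho(w)$ also determines which paths are active on each input. Thus Lemma 3.5 of QSGD, used there as a step toward the theorem, becomes a consequence of it.

The parity hypothesis cannot be weakened.

**Proposition 3.6** *If $N(Q)$ is even, then for every set $S$ of skeleton weights there are $w\not\sim w'$ in $\mathcal W$ with $\rho(w)=\rho(w')$.*

## 4 ALGORITHM: SKELETON METHOD

We now state the Skeleton Method in a form that applies to every architecture.

1. *Mark edges.* At each hidden node, choose one incoming edge, its *in-edge*, and one outgoing edge, its *out-edge*. For hidden $u$, let $\alpha(u)$ follow in-edges backward to an input, and let $\beta(u)$ follow out-edges forward to an output. Both are $0$ at inputs and outputs.
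2. *Complete edges to paths.* For each edge $e:u\to v$ that is not an in-edge, put $q_e=\alpha(u)+e+\beta(v)$. Let $Q$ be the set of these paths.

The construction in Section 4.1 of QSGD is a special case. There, each hidden node has exactly one incoming and one outgoing skeleton edge, and we mark these. Each $q_e$ has at most one unmarked edge. Conversely, a path with at most one unmarked edge equals $q_e$, where $e$ is that edge or, if there is none, the last edge.

**Theorem 4.1** *The set $Q$ is a set of skeleton paths with $N(Q)=1$. The in-edges form a set of skeleton weights, and so do the out-edges.*

Hence Theorem 3.5 applies to $Q$. For this choice, the proof divides only by marked weights, which gives a little more.

**Proposition 4.2** *Let $Q$ be as above, and let $S$ be any set of skeleton weights. If $w,w'\in\mathbb R^m$ are nonzero on $S$ and on the marked edges, then $w\sim w'$ iff $\rho(w)=\rho(w')$.*

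## 5 EXAMPLES

Two small fully connected networks show why Theorem 3.6 of QSGD needs qualification.

**An independent set that loses a sign.** Take layer widths $2,1,2,1,2$, so that $m=8$ and $H=4$. Name the edges of the four layers $a_i,b_j,b'_j,d_k$, where $i,j,k\in\{0,1\}$. The paths are $p_{ijk}=a_i+b_j+b'_j+d_k$. Let
$$Q=\{p_{000},p_{011},p_{101},p_{110}\},\qquad S=\{a_0,b_0,b_1,b'_0\}.$$
With $y=0$ and $x=0$ on $S$, system (3) reduces to
$$x_{d_0}=0,\qquad x_{b'_1}+x_{d_1}=x_{a_1}+x_{d_1}=x_{a_1}+x_{b'_1}=0.$$
Its only solution is zero, so $Q$ and $S$ satisfy Definitions 3.2 and 3.4.

Let $w$ be all ones, and obtain $w'$ by negating the weights of $a_1,b'_1,d_1$. Each path of $Q$ uses an even number of these edges, so $\rho(w)=\rho(w')$. Yet on input $(1,0)$, the two networks return $(2,2)$ and $(0,0)$.

**A zero on a marked edge.** Take one input, one hidden node and two outputs, and let $S$ consist of the first outgoing edge. The weights $(0;1,1)$ and $(0;1,2)$ have the same path values and the same signs. They are not equivalent, because scaling preserves the ratio of the two outgoing weights.

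## 6 CONCLUSION

The description of the quotient space of a ReLU network rests on the projection (2). Its trace counts the skeleton paths, and its columns give both the rescaling and the Skeleton Method. An optimizer that uses other skeleton paths needs more than their linear independence: their index must also be odd.

## REFERENCES

Anonymous. Optimization of ReLU neural networks using quotient stochastic gradient descent. Manuscript under double-blind review.

Marco Antonio Armenta and Pierre-Marc Jodoin. The representation theory of neural networks. *arXiv:2007.12213*, 2020.

Ronald M. Foster. The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, pp. 333–340, 1949.

Telikepalli Kavitha, Christian Liebchen, Kurt Mehlhorn, Dimitrios Michail, Romeo Rizzi, Torsten Ueckerdt, and Katharina A. Zweig. Cycle bases in graphs: characterization, algorithms, complexity, and applications. *Computer Science Review*, 3:199–243, 2009.

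Christian Liebchen and Romeo Rizzi. Classes of cycle bases. Report 2005/18, TU Berlin, 2005.

Sibylle Marcotte, Gabriel Peyré, and Rémi Gribonval. Intrinsic training dynamics of deep neural networks. 2026.

Qi Meng, Shuxin Zheng, Huishuai Zhang, Wei Chen, Qiwei Ye, Zhi-Ming Ma, Nenghai Yu, and Tie-Yan Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. In *ICLR*, 2019.

Behnam Neyshabur, Ruslan Salakhutdinov, and Nathan Srebro. Path-SGD: Path-normalized optimization in deep neural networks. In *NIPS*, 2015.

Behnam Neyshabur, Ryota Tomioka, Ruslan Salakhutdinov, and Nathan Srebro. Data-dependent path normalization in neural networks. In *ICLR*, 2016.

Matteo Polettini. Cycle/cocycle oblique projections on oriented graphs. *arXiv:1405.0899*, 2014.

Pierre Stock and Rémi Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *arXiv:2107.09370*, 2021.

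Manon Verbockhaven. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. *arXiv:2609.18682*, 2026.

Shuxin Zheng, Qi Meng, Huishuai Zhang, Wei Chen, Nenghai Yu, and Tie-Yan Liu. Capacity control of ReLU neural networks by basis-path norm. *arXiv:1809.07122*, 2018.

Juanping Zhu, Qi Meng, Wei Chen, and Zhi-Ming Ma. Interpreting basis path set in neural networks. *arXiv:1910.09402*, 2019.

## APPENDIX

### A Proof of Theorem 3.5

Positive scalings preserve path values and signs, so they preserve $\rho$. Conversely, suppose $\rho(w)=\rho(w')$, and put $r_e=w'_e/w_e$.

*The scaling.* We have $r^q=1$ for all $q\in Q$. Since $Pe\in\Lambda$, the vector $N(Q)\,Pe$ lies in $\mathbb ZQ$, so $(r^{Pe})^{N(Q)}=1$. As $N(Q)$ is odd, $r^{Pe}=1$. By (2), this says
$$r_e=c_v/c_u\quad\text{for } e:u\to v,\qquad\text{where } c_u=r^{\alpha(u)}.$$
Thus $w'=c\cdot w$.

*Positivity.* Let $t_u=1$ if $c_u<0$ and $t_u=0$ otherwise, and put $x_e=t_v-t_u$ for $e:u\to v$. The vector $x$ sums to zero along every path. It vanishes on $S$, because $c_v/c_u>0$ there. Uniqueness in Definition 3.4 gives $x=0$. So $t$ is constant along every path, and it is $0$ at the inputs. Hence all $c_u>0$, and $w\sim w'$.

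*Coordinates.* The map $\Phi(w)=((w^q)_{q\in Q},(w_e)_{e\in S})$ acts separately on magnitudes and on signs. On logarithms of magnitudes, it is a linear bijection by Definition 3.4. On signs, it is the restriction of $\rho$ to $\{-1,1\}^m$. This restriction is injective, because equivalent sign vectors are equal, and its target also has $2^m$ elements. So $\Phi$ is a homeomorphism of $(\mathbb R^*)^m$.

The map $\rho$ is $\Phi$ followed by forgetting the last $H$ magnitudes. It is therefore continuous, open and onto, and its fibres are the equivalence classes. ∎

### B Proof of Theorem 4.1

Define $P$ with the routes $\alpha$ of Section 4. If $e:u\to v$ is an in-edge, then $Pe=0$. Otherwise,
$$Pe=q_e-\big(\alpha(v)+\beta(v)\big). \tag{4}$$
The bracket is $0$ if $v$ is an output. If $v$ is hidden, the bracket is a path. Let $f$ be its first edge that is not an in-edge; there is one, since the last edge enters an output. The edges before $f$ are in-edges. The edge $f$ lies on $\beta(v)$, so the edges after it are out-edges. Hence the bracket is $q_f\in Q$.

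Every $Pe$ therefore lies in $\mathbb ZQ$, and so does every path $p=Pp$. Since $|Q|\le m-H=\operatorname{rank}A$, the set $Q$ is a basis, and $N(Q)=1$.

Now let $S$ be the $H$ in-edges or the $H$ out-edges. System (3) is square in the remaining unknowns, so it suffices to show that $y=0$ and $x|_S=0$ force $x=0$. Put $t_u=\langle\alpha(u),x\rangle$. From $\langle Pe,x\rangle=0$ we get $x_e=t_v-t_u$. Each hidden node is joined by edges of $S$ to an input or an output, where $t=0$. So $t=0$ and $x=0$. ∎

### C Complements

**Proof of Proposition 3.6.** The group $\Lambda/\mathbb ZQ$ has even order, so it has an element of order two. Thus some $z\in\Lambda$ satisfies $2z=\sum_{q\in Q}n_qq$ with integers $n_q$ that are not all even. For every $w\in\mathcal W$,
$$\prod_{q\in Q}(w^q)^{n_q}=(w^z)^2>0.$$
So $\rho:\{-1,1\}^m\to\{-1,1\}^m$ is not onto, and hence not injective. Two distinct sign vectors are never equivalent. ∎

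**Proof of Proposition 4.2.** Positive scalings still preserve $\rho$. For the converse, consider the number $w^{\alpha(u)}w_e/w^{\alpha(v)}$ for $e:u\to v$. It equals $1$ if $e$ is an in-edge. Otherwise it equals $w^{q_e}/w^{\alpha(v)+\beta(v)}$. This denominator is nonzero, and by Appendix B it is $1$ or the value of a path in $Q$. So if $\rho(w)=\rho(w')$, the number is the same for $w$ and $w'$. This gives $w'=c\cdot w$ with $c_u=(w')^{\alpha(u)}/w^{\alpha(u)}$. The positivity step of Appendix A applies unchanged. ∎

**Paths through pixels.** In a CNN, one may prefer to keep only the *realized* paths, which record the weights used by an actual chain of pixels from an input to an output. Pooling has no weights and stays inside one feature map. Without padding, every path is realized, as one sees by tracing it backward from the output.

With zero padding, suppose that each weight occurs on some realized path, and that each kernel has an entry that never reads the padding. The centre entry has this property under the usual padding. Build the routes $\alpha(u)$ from such entries, so that $\alpha(u)$ can be traced backward from every pixel of $u$.

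In observation 2 of Theorem 3.3, take $\beta$ to be the part after $e$ of a realized path through $e$. The paths appearing in that observation are then realized. So the realized paths generate every $Pe$, and hence all of $\Lambda$. The rank and the group $\Lambda$ are unchanged, and Theorems 3.3 and 3.5 hold for realized paths as well.
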